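# Cores of Convex Games From the Values of Feasible Coalitions

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a game with restricted cooperation only feasible coalitions have a value. The known algorithms for minimizing a submodular function over parity and congruence families, however, evaluate it on infeasible sets. We show that these values can be dispensed with. Suppose the game is the restriction of an unknown convex game. If the feasible family has bounded *order*, as it has for a congruence with any fixed modulus, then one linear program of polynomial size, built from feasible values, yields a core vector. If partial enumeration of bounded depth minimizes submodular functions over the family, as it does for parity families and congruences modulo a fixed prime power, then feasible values suffice for minimization, core membership and balancedness in polynomial time. For rules defined by weights in an abelian group, finite order is necessary and sufficient for the tractability of the underlying sandwich problem. Finally, for marginal contributions in [0,1] and fixed ε < 1/8, it takes exactly Θ(√(n/log n)) admissible coalition sizes for a randomized algorithm to find an ε-core vector of the unrestricted game with polynomially many queries.

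*Key words:* restricted cooperation, core, convex games, submodular minimization, value oracles.

## 1 Introduction

A core vector of a convex game is easy to find. One lets the players join one after another and pays each their marginal contribution (Shapley 1971). The same greedy step underlies the polynomial algorithm of Grötschel, Lovász and Schrijver (1988) for submodular minimization.

In the model of Faigle (1989), the value function is defined only on a family $F$ of feasible coalitions, and the sets met by the greedy step may have no value. Faigle treats convexity on the crossing families of Edmonds and Giles (1977). These are unions of few lattices, so one never has to leave $F$. Submodular functions can also be minimized over triple families (Grötschel et al. 1988), parity families (Goemans and Ramakrishnan 1995), congruence classes modulo a fixed prime power (Nägele, Sudakov and Zenklusen 2019) and complements of hierarchical lattices (Mizutani 2026). But these algorithms evaluate the function on infeasible sets. They do not apply in Faigle's model, even if the only rule is that coalitions have an even number of members.

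In this paper we assume that the game is the restriction of *some* convex game, whose other values are unavailable. Whether such an extension exists is a separate question (see Bhaskar and Kumar 2018, Černý et al. 2020), and we never construct one. Section 2 gives a linear program in feasible values that replaces the greedy step on every family of bounded *order*. Section 3 derives our main result, Theorem 7: whenever partial enumeration of bounded depth minimizes submodular functions over $F$, feasible values alone suffice for a polynomial algorithm. This covers the triple, parity, congruence and hierarchical families just listed.

In Section 4 we show that the order condition is also necessary for rules given by weights in a group. Section 5 turns to approximate cores, for which admissible coalition sizes may be much sparser, and determines the threshold.

## 2 A Sandwich Theorem for Feasible Values

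Let $S$ have $n$ elements and let $L$ be a *lattice* of subsets of $S$, that is, a family closed under union and intersection. Write $\mathrm{lo}(X)$ for the smallest member of $L$ containing $X$ and $\mathrm{hi}(Y)$ for the largest member disjoint from $Y$, whenever these exist. Let $F\subseteq L$ be the family of *feasible* sets. A function $f:L\to\mathbb R$ is *submodular* if

$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\quad\text{for all }A,B\in L.$$

A *cube of dimension $k$* is a subfamily of $L$ of the form $\{B\cup\bigcup_{i\in I}U_i : I\subseteq\{1,\dots,k\}\}$, where $B,U_1,\dots,U_k$ are pairwise disjoint and the $U_i$ are non-empty.

*Definition:* $F$ has *order at most $d$* if there is no cube of dimension greater than $d$ whose only feasible member is its smallest or its largest set.

This property passes from $F\subseteq L$ to $F\cap L'\subseteq L'$ for every sublattice $L'$.

We use the finite unions theorem (Graham, Rothschild and Spencer 1990, Section 3.4). For each $d$ it provides a number $c=c(d)$ with the following property. If the non-empty subsets of a set with more than $c$ elements are coloured with two colours, then there are $d+1$ pairwise disjoint non-empty subsets all of whose non-empty unions have the same colour.

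Fix a maximal chain $T_0\subset T_1\subset\dots\subset T_N$ in $L$. Let $Q$ consist of the *feasible* sets of the form

$$(T_j\cup \mathrm{lo}(X))\cap \mathrm{hi}(Y),\qquad |X|\le c,\quad |Y|\le d.$$

Thus $|Q|\le (n+1)^{c+d+1}$. For $1\le k\le N$, a *$k$-step* is a pair $D,E\in Q$ with $D\cap T_{k-1}\subseteq E\subseteq D$.

The unknowns of the following linear system are an affine function $y(A)=y_0+\sum_{s\in A}y_s$ and those numbers $p_k(U)$ that occur in it. We abbreviate $h=f-y$.

$$p_0(E)\le h(E)\qquad\text{for all }E\in Q,\tag{1}$$

$$p_k(D\cup T_k)-p_{k-1}(E\cup T_{k-1})\le h(D)-h(E)\qquad\text{for all $k$ and all $k$-steps }D,E,\tag{2}$$

$$p_N(T_N)=0.\tag{3}$$

For fixed $d$ the system has polynomial size. It involves $f$ on feasible sets only.

*Theorem 1:* Let $F$ have order at most $d$ and let $f$ be submodular on $L$.

a) Every affine $y$ with $y(T_k)=f(T_k)$ for all $k$ extends to a solution of (1)–(3).

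b) Every solution of (1)–(3) satisfies $y(A)\le f(A)$ for all $A\in F$.

*Remark:* Linear programs on the sets near a chain were used by Mizutani (2024) for relaxed submodular functions known on all subsets. Here the chain itself may consist of infeasible sets. The function $y$ in a) is then inaccessible and only certifies that the system is solvable.

*Proof of Theorem 1:* For a), put $p_k=h$. Then (1) and (3) hold. For a $k$-step we have $D\cap(E\cup T_{k-1})=E$, and so

$$h(D)-h(E)\ge h(D\cup T_{k-1})-h(E\cup T_{k-1}).$$

Since the chain is maximal, $(D\cup T_{k-1})\cap T_k$ is $T_{k-1}$ or $T_k$, and $h$ vanishes on both. Submodularity therefore gives $h(D\cup T_{k-1})\ge h(D\cup T_k)$, which proves (2).

For b), the case $N=0$ is immediate. Let $N\ge1$ and $A\in F$. Starting from $A_N=A$, we define for $k=N,\dots,1$:

- $D_k$ is a maximal feasible set with $A_k\subseteq D_k\subseteq A_k\cup T_{k-1}$.
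- $E_k$ is a minimal set with $D_k\cap T_{k-1}\subseteq E_k\subseteq D_k$ such that both $E_k$ and $E_k\cap A_k$ are feasible.
- $A_{k-1}=E_k\cap A_k$.

These choices are possible, because $A_k$ is a candidate for $D_k$ and $D_k$ is a candidate for $E_k$. From $D_k\setminus T_{k-1}\subseteq A_k$ we obtain

$$A_k\cup E_k=D_k,\qquad D_k\cup T_k=A_k\cup T_k,\qquad E_k\cup T_{k-1}=A_{k-1}\cup T_{k-1}.\tag{4}$$

In particular $A_0=E_1$. We show that all $D_k$ and $E_k$ lie in $Q$.

Put $W=A_k\cup T_{k-1}$. Choose a minimal $Y\subseteq W\setminus D_k$ with $D_k=W\cap\mathrm{hi}(Y)$. The sets $W\cap\mathrm{hi}(Y\setminus\{s\})$, $s\in Y$, properly contain $D_k$, and any two of them meet in $D_k$. So they generate a cube of dimension $|Y|$ between $D_k$ and $W$. By maximality, $D_k$ is its only feasible member. Hence $|Y|\le d$.

Next choose a minimal $X_k\subseteq E_k\setminus T_{k-1}$ with $E_k=(D_k\cap T_{k-1})\cup\mathrm{lo}(X_k)$. The sets

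$$U_s=E_k\setminus\big((D_k\cap T_{k-1})\cup\mathrm{lo}(X_k\setminus\{s\})\big),\qquad s\in X_k,$$

are non-empty, pairwise disjoint and contained in $A_{k-1}$. For non-empty $I\subseteq X_k$ let $U_I=\bigcup_{s\in I}U_s$. Both $E_k\setminus U_I$ and $A_{k-1}\setminus U_I$ belong to $L$. By the minimality of $E_k$, at least one of them is infeasible. Colour $I$ according to whether the first is infeasible. If $|X_k|>c$, the finite unions theorem yields a cube of dimension $d+1$ whose only feasible member is its largest set, $E_k$ or $A_{k-1}$. Hence $|X_k|\le c$, and

$$E_k=(T_{k-1}\cup\mathrm{lo}(X_k))\cap\mathrm{hi}(Y)\in Q.$$

Set $X_{N+1}=\emptyset$. By (4) we have $X_{k+1}\subseteq A_k$ and $A_k\cup T_k=T_k\cup\mathrm{lo}(X_{k+1})$. Since $W\cap T_k=T_j$ for some $j\in\{k-1,k\}$, it follows that $W=T_j\cup\mathrm{lo}(X_{k+1})$. Thus $D_k\in Q$ as well.

So $D_k,E_k$ is a $k$-step. Submodularity for the pair $A_k,E_k$, together with (2) and (4), gives

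$$h(A_k)-h(A_{k-1})\ge h(D_k)-h(E_k)\ge p_k(A_k\cup T_k)-p_{k-1}(A_{k-1}\cup T_{k-1}).$$

Summing over $k$ and using (3) and (1), we get $h(A)\ge h(A_0)-p_0(A_0)\ge0$. □

*Remark:* The number $c(d)$ is large in general. Suppose, however, that feasibility within $L$ depends only on the total weight of a set in a finite abelian group $G$. Among any $|G|$ disjoint sets, some non-empty subfamily has total weight zero. The proof then works with $c=d=|G|-1$. For one congruence modulo $m$ we get $|Q|\le(n+1)^{2m-1}$.

We now turn to algorithms. The lattice $L$ is given by its smallest and largest members and the sets $\mathrm{lo}(\{s\})$. The family $F$ is given by a membership oracle. Functions are integer-valued, with a known bound $B$ on their absolute values on $L$; rational functions are scaled. We call an algorithm *$F$-polynomial* if it evaluates functions on members of $F$ only and runs in time polynomial in $n$, $\log B$ and the length of any further input.

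We use two results of Grötschel et al. (1988, Theorems 6.4.1 and 6.4.9). Let a polyhedron be defined by rational inequalities with a known bound on the encoding length of each, and let it be given by a strong separation oracle. Then in oracle-polynomial time one can find a point of it or establish that it is empty, and one can optimize a linear function over it.

For $z\in\mathrm{conv}\{1_A:A\in L\}$, the level sets $Z_\theta=\{s:z_s\ge\theta\}$, $0<\theta\le1$, form a chain in $L$. Put $\hat f(z)=\int_0^1 f(Z_\theta)\,d\theta$.

*Corollary 2:* Fix $d$. Let $F$ have order at most $d$ and let $f$ be submodular on $L$.

a) An $F$-polynomial algorithm either establishes $f\ge0$ on $F$ or finds $z$ with $\hat f(z)<0$.

b) An $F$-polynomial algorithm finds an integer $\tau$ with $\min_L f\le\tau\le\min_F f$.

*Proof:* For a), run the non-emptiness algorithm on the 0/1-polytope

$$P=\mathrm{conv}\{1_A:A\in F,\ f(A)<0\}.$$

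A query point $z$ outside $\mathrm{conv}\{1_A:A\in L\}$ is separated by a bound on one coordinate or by an inequality $z_s\le z_{s'}$. Otherwise extend the level sets of $z$ to a maximal chain, and solve (1)–(3) with the additional constraint $y_0+\sum_s y_sz_s\ge0$.

If there is no solution, then $\hat f(z)<0$ by Theorem 1a), and we stop. If there is a solution $y$, then $y$ is negative on $P$ by Theorem 1b), so it separates $z$ from $P$. (If $y$ is constant, $P$ is empty.) Should the algorithm output a point of $P$, we treat that point as one more query. It cannot be separated, so we stop there. The only other outcome is $P=\emptyset$.

For b), apply a) to $f-t$ for integers $t$. The first outcome must occur for $t=-B$. Bisection finds $\tau$ such that the first outcome occurs for $t=\tau$, and either $\tau=B$ or the second outcome occurs for $t=\tau+1$. This $\tau$ has the required property. □

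*Corollary 3:* Fix $d$ and let $F$ have order at most $d$. Let $f$ and $-g$ be submodular on $L$, and let $\Pi\subseteq\mathbb R^S$ be a polyhedron given by rational inequalities. An $F$-polynomial algorithm either finds $x\in\Pi$ with

$$g(A)\le x(A)\le f(A)\quad\text{for all }A\in F,$$

or establishes that no $x\in\Pi$ satisfies these inequalities for all $A\in L$. Either bound may be omitted.

*Proof:* Run the non-emptiness algorithm on $P=\{x\in\Pi: g\le x\le f\text{ on }L\}$. Queries outside $\Pi$ are separated directly. At a query $x\in\Pi$, apply Corollary 2a) to $f-x$ and to $x-g$. If both are found non-negative on $F$, return $x$.

Otherwise we obtain, say, $z$ with $\hat f(z)<z\cdot x$. Every $x'\in P$ satisfies $z\cdot x'\le\hat f(z)$, so $z$ separates $x$ from $P$. The case of $x-g$ is symmetric, and an output point is again treated as a query. □

## 3 Games With a Convex Extension

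Assume now that $\emptyset,S\in L$. Following Faigle (1989), a game $\Gamma=(S,F,v,v_0)$ has the *core*

$$C(v)=\{x\in\mathbb R^S: x(S)=v_0,\ x(A)\ge v(A)\text{ for all }A\in F\}.$$

The game is *balanced* if $C(v)\neq\emptyset$, and *completely balanced* if $C(v)$ contains a non-negative vector. A *convex extension* of $v$ is a function on $L$ that agrees with $v$ on $F$, vanishes at $\emptyset$, and whose negative is submodular. We denote it by $v$ too. The conventions on integrality and on $B$ refer to the extension.

One might hope that the convexity inequalities among feasible sets would be enough. They do not even guarantee a core.

*Example 4:* Let $n=6$ and let the coalitions of size 0, 3 and 6 be feasible. Give value 1 to $S$ and to $123,145,246,356$, give value 0 to all others, and let $v_0=1$. The only incomparable feasible pairs with feasible union and intersection are complementary triples, and these satisfy the convexity inequality. But the four listed triples cover each player twice, so a core vector would have $x(S)\ge2$. □

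*Theorem 5:* Fix $d$ and let $F$ have order at most $d$. Suppose $v$ has a convex extension with $v(S)=v_0$. Then a core vector is obtained from one linear program of polynomial size. It uses the values of at most $(n+1)^{c+d+1}$ feasible coalitions, which can be chosen independently of $v$. If the extension is monotone, a non-negative core vector is obtained in the same way.

*Proof:* Take any maximal chain and $f=-v$. Add to (1)–(3) the constraints $y_0=0$ and $y(S)=-v_0$, and in the monotone case also $y_s\le0$ for all $s$. Theorem 1a) shows that the system is solvable. By Theorem 1b), $x=-y$ lies in the core. □

Testing a *given* vector requires exact minimization over $F$. Write

$$L(X,Y)=\{A\in L: X\subseteq A,\ A\cap Y=\emptyset\}.$$

*Definition:* A non-empty family $F$ has *depth at most $d$* if, for every integer-valued submodular $f$ on $L$, some minimizer of $f$ over $F$ is also a minimizer of $f$ over a lattice $L(X,Y)$ with $|X|,|Y|\le d$.

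This is the property behind the partial enumeration algorithm of Nägele et al. (2019), which minimizes $f$ over all these lattices. The following families have bounded depth.

(i) *Parity families*, in which $A\cup B$ and $A\cap B$ are both feasible or both infeasible whenever $A,B\in L\setminus F$. They have depth at most 1 and include the triple families (Goemans and Ramakrishnan 1995; see also Nägele et al. 2019, Sections 1.2 and 2).

(ii) The members of $L$ satisfying $k$ congruences $|A\cap S_i|\equiv r_i \pmod m$, where $m$ is a prime power. The depth is at most $k(m-1)$ (Nägele et al. 2019).

(iii) Complements of $k$-hierarchical lattices, for fixed $k$ (Mizutani 2026).

*Lemma 6:* A family of depth at most $d$ has order at most $d$.

*Proof:* Consider a cube with smallest set $R$, largest set $T$ and blocks $U_1,\dots,U_k$, where $k>d$. The function

$$\rho(A)=|R\setminus A|+|A\setminus T|+\sum_i|U_i\cap A|\,|U_i\setminus A|$$

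is submodular and non-negative, and it vanishes exactly on the cube.

Suppose $T$ is the only feasible member of the cube. Then $T$ is the unique minimizer over $F$ of $(n+1)\rho(A)+|A|$. If $T\in L(X,Y)$ with $|X|\le d$, then $X$ misses some $U_i$. Hence $T\setminus U_i$ lies in $L(X,Y)$ and has a smaller value, contradicting the depth bound. If $R$ is the only feasible member, use $(n+1)\rho(A)-|A|$ and argue with $Y$. □

*Theorem 7:* Fix $d$ and let $F\subseteq L$ have depth at most $d$.

a) An $F$-polynomial algorithm minimizes over $F$ any submodular function $f$ on $L$.

b) Let $v$ have a convex extension and let $v_0$ be any rational number. There are $F$-polynomial algorithms that test membership in $C(v)$, decide whether $\Gamma$ is balanced or completely balanced, and optimize a linear function over $C(v)$.

*Proof:* For a), put $f'(A)=(n+1)f(A)+|A|$. A minimizer of $f'$ over $F$ also minimizes $f$ over $F$. On any non-empty lattice, $f'$ has a unique minimizer, because its minimizers have equal size and are closed under intersection.

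By Lemma 6, Corollary 2b) applies to $f'$ on each non-empty $L(X,Y)$. Let $\tau(X,Y)$ be the number it returns, and put $\tau(X,Y)=\infty$ if the lattice is empty. For every pair with $|X|,|Y|\le d$, compute

$$A(X,Y)=\{s\in S:\tau(X,Y\cup\{s\})>\tau(X,Y)\}.$$

Return the best of those sets $A(X,Y)$ that are feasible.

For some pair $X,Y$, the minimizer $A^*$ of $f'$ over $L(X,Y)$ is feasible and optimal over $F$. The two bounds in Corollary 2b) then coincide, so $\tau(X,Y)=f'(A^*)$. For $s\notin A^*$, the same reasoning gives $\tau(X,Y\cup\{s\})=f'(A^*)$. For $s\in A^*$, uniqueness gives $\tau(X,Y\cup\{s\})>f'(A^*)$. Hence $A(X,Y)=A^*$.

For b), minimizing $x-v$ over $F$ provides a strong separation oracle for $C(v)$ and for its non-negative part. □

Thus Theorem 7 applies to the families (i)–(iii) with fixed parameters. Corollary 3 and Theorem 5 need only bounded order. They hold for every fixed modulus, whether or not it is a prime power.

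## 4 Weighted Cooperation Rules

Let $L=2^S$. The *sandwich problem* for a game with a convex extension is to answer "yes" if the unrestricted game is completely balanced and "no" if the restricted game is not. Either answer is allowed in between. If all values of the extension are available, this problem is polynomial for every $F$. Its difficulty therefore measures the cost of not knowing the infeasible values.

Randomized algorithms below must be correct with probability at least $2/3$.

*Proposition 8:* Suppose a non-empty set $P$ has $M\ge2$ minimal feasible supersets. Then any randomized algorithm for the sandwich problem that queries only feasible values needs at least $M/3$ of them.

*Proof:* Let $f(X)=|P\setminus X|\,|X\setminus P|$. For a minimal feasible superset $A$ of $P$, obtain $f_A$ from $f$ by subtracting 1 on the interval $\{X:P\subseteq X\subseteq A\}$.

We check that $f_A$ is submodular. The slack of $f$ at a pair $X,Y$ is the number of pairs of players, one in $X\setminus Y$ and one in $Y\setminus X$, of which exactly one lies in $P$. The subtraction lowers the slack by at most 1. It does so only if $X,Y$ are incomparable and, up to symmetry, $P\subseteq X\subseteq A$ and $P\not\subseteq Y$. In that case the slack of $f$ is at least 1.

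Take $v_0=0$, and note that $f$ and $f_A$ vanish at $\emptyset$ and $S$. The unrestricted game $-f$ has the core vector 0. The restricted game $-f_A$ has no non-negative core vector, since $A$ has value 1. On $F$, the two games differ only at $A$. So on input $-f$, the algorithm must query each of the $M$ sets $A$ with probability at least $1/3$. □

Now let $G$ be any abelian group and let $K\subseteq G$. A weighting $w:S\to G$ defines the family $\{A:w(A)\in K\}$. Let $d(K)$ be the supremum of all $d$ for which there are $r\in K$ and $a_1,\dots,a_d\in G$ with

$$r+\sum_{i\in I}a_i\notin K\quad\text{for every non-empty }I\subseteq\{1,\dots,d\}.$$

*Theorem 9:* Fix $G$ and a non-empty $K\subseteq G$. The following are equivalent:

(a) The sandwich problem has an $F$-polynomial algorithm for all weightings.

(b) Polynomially many feasible values suffice for a randomized algorithm, for all weightings.

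(c) $d(K)<\infty$.

*Proof:* Every weighting gives a family of order at most $d(K)$. So (c) implies (a) by Corollary 3, with $\Pi=\{x\ge0:x(S)=v_0\}$. Clearly (a) implies (b).

Given $r,a_1,\dots,a_d$ as above, let $P$ consist of one player of weight $r+\sum_i a_i$. For each $i$, add $k$ players of weight $-a_i$. Then $P$ together with one player from each of these groups is a minimal feasible superset of $P$. By Proposition 8, at least $k^d/3$ values are needed for $n=kd+1$ players. If $d(K)=\infty$, this excludes every polynomial bound. □

## 5 Games With Few Coalition Sizes

If a small error is tolerated, the feasible coalitions may be far sparser. Let $L=2^S$, and let a coalition be feasible when its size lies in a set $K$ with $0,n\in K$. Assume that $v$ is convex on $2^S$ and that all marginal contributions $v(X\cup\{i\})-v(X)$ lie in $[0,1]$. Values may now be real.

We look for an *$\varepsilon$-core vector of the unrestricted game*, that is, a vector $x$ with

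$$x(S)=v(S),\qquad x(A)\ge v(A)-\varepsilon\quad\text{for all }A\subseteq S.$$

In this section we count only queries to feasible values, not running time.

*Theorem 10:* Let $0<\varepsilon<1/8$.

a) Let $\lambda\ge\ln(4n/\varepsilon)$ and $J=\{k:k,k+1\in K\}$. For $0\le t\le n-1$ put $m(t)=\min(t,n-1-t)$. Suppose that $t\in J$ whenever $m(t)<64\lambda$, and that otherwise $J$ meets both $[t-\sqrt{\lambda m(t)},\,t]$ and $[t,\,t+\sqrt{\lambda m(t)}]$. Then a randomized algorithm finds an $\varepsilon$-core vector with at most $e^{45\lambda}$ queries.

b) If $r<r'$ are consecutive members of $K$, then every randomized algorithm needs at least

$$\frac1{12}\exp\left(\frac{(r'-r)^2}{32\min(r',\,n-r)}\right)-1$$

queries.

*Remark:* Part a) samples marginal contributions by coalition size, as in the estimation of the Shapley value by Maleki et al. (2013). Here the Shapley value only certifies that a linear system is solvable. Part b) uses the hidden-set method of Svitkina and Fleischer (2011).

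*Proof of Theorem 10:* a) Fix $A$ with $1\le s=|A|\le n/2$. For $0\le a<s$, the *cell* $(t,a)$ consists of the pairs $(X,i)$ with $|X|=t$, $|X\cap A|=a$ and $i\in A\setminus X$. A uniformly chosen pair with $|X|=t$ and $i\notin X$ lies in this cell with probability

$$q(t,a)=\binom ta\binom{n-1-t}{s-1-a}\Big/\binom ns .$$

This is also the probability that the $(a+1)$-th member of $A$ has position $t+1$ in a random order of the players. Hence $\sum_t q(t,a)=1$.

Let $\delta(t,a)$ be the mean marginal contribution over a non-empty cell. By convexity it is non-decreasing in $t$. With $\varphi$ denoting the Shapley value, we have

$$v(A)=\sum_a\delta(a,a),\qquad \varphi(A)=\sum_{t,a}q(t,a)\,\delta(t,a),\qquad v(S)-v(S\setminus A)=\sum_a\delta(n-s+a,a).\tag{5}$$

Call a cell *heavy* if $q(t,a)\ge e^{-2\lambda}$. The sum of $q$ over all other cells is at most $n^2e^{-2\lambda}\le\varepsilon/4$. Let $t^-\le t\le t^+$ be the nearest members of $J$ on either side of $t$. We claim that every heavy cell satisfies

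$$q(t^\pm,a)\ge e^{-20\lambda}.\tag{6}$$

This is clear if $t\in J$, so assume $m=m(t)\ge64\lambda$. If $a>3t/4$, then Hoeffding's (1963) inequality for sampling without replacement gives $q(t,a)\le e^{-t/8}<e^{-2\lambda}$. Hence $a\le3t/4$. Likewise $s-1-a\le3(n-1-t)/4$.

Let $g=|t^\pm-t|$, so that $g\le\sqrt{\lambda m}\le m/8$. For $|u-t|\le g$, both $u-a$ and $(n-1-u)-(s-1-a)$ are at least $m/8$. Moreover,

$$\ln\frac{\binom{u+1}a\binom{u-1}a}{\binom ua^2}\ \ge\ \ln\frac{u-a}{u-a+1}\ \ge\ -\frac1{u-a},$$

and the other binomial factor of $q$ obeys the corresponding bound. So the second differences of $u\mapsto\ln q(u,a)$ are at least $-16/m$ for $|u-t|<g$. Summing them with weights $g-|u-t|$ yields

$$q(t-g,a)\,q(t+g,a)\ge q(t,a)^2e^{-16g^2/m}\ge e^{-20\lambda}.$$

Both factors are at most 1, which proves (6).

For each $k\in J$, draw $\lceil e^{44\lambda}\rceil$ independent uniform pairs $(X,i)$ with $|X|=k$ and $i\notin X$, and query their marginal contributions. Together with $v(S)$, this takes at most $e^{45\lambda}$ queries. The same sample serves for all $A$.

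Estimate $q(k,a)\delta(k,a)$ by the sample mean of the marginal contribution times the indicator of the cell. Divide by $q(k,a)$ to obtain $\tilde\delta(k,a)$. If $q(k,a)\ge e^{-20\lambda}$, then Hoeffding's inequality shows that $|\tilde\delta-\delta|>e^{-\lambda}$ with probability at most $2e^{-32n^2}$. So with probability at least $2/3$, all these estimates, for all $A$, are accurate to within $e^{-\lambda}\le\varepsilon/(4n)$.

Put $\ell^\pm(A)=\sum q(t,a)\,\tilde\delta(t^\pm,a)$, summed over the heavy cells. From (5), (6) and the monotonicity of $\delta$ we obtain

$$v(A)-\tfrac\varepsilon2\le\ell^-(A)\le\varphi(A)+\tfrac\varepsilon2,$$

$$\varphi(A)-\tfrac\varepsilon2\le\ell^+(A)\le v(S)-v(S\setminus A)+\tfrac\varepsilon2 .$$

Return any $x$ with $x(S)=v(S)$ and

$$\ell^-(A)-\tfrac\varepsilon2\le x(A)\le\ell^+(A)+\tfrac\varepsilon2\qquad\text{for }1\le|A|\le n/2.$$

The Shapley value is such a vector. Every such vector satisfies the $\varepsilon$-core inequalities for both $A$ and $S\setminus A$.

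b) Put $g=r'-r$, $\alpha=r/2+g/8$ and $\beta=r'/2-g/8$. Let $A$ be a uniformly random subset of $S$, and consider the convex games

$$u(X)=(|X|-\alpha-\beta)^+,\qquad u_A(X)=(|X\cap A|-\alpha)^++(|X\setminus A|-\beta)^+.$$

If $|X|\le r$, choose an $r$-element superset $X'$ of $X$. If $|X|\ge r'$, choose an $r'$-element subset $X'$. In either case $u_A(X)=u(X)$, unless $|X'\cap A|$ differs from $|X'|/2$ by more than $g/8$. This has probability at most $p=2\exp(-g^2/(32r'))$.

Fix the random choices of an algorithm that makes at most $k$ queries, and let $x$ be its output on $u$. With probability at least $1-(k+1)p$, the game $u_A$ agrees with $u$ on these queries and on $S$. If $x$ is then correct for $u_A$, the vector $z=1_S-x$ satisfies

$$z(S)=\alpha+\beta,\qquad z(A)\le\alpha+\varepsilon<z(S)/2.$$

The inequality $z(A)<z(S)/2$ cannot hold for both a set and its complement, so it has probability at most $1/2$. Therefore $2/3\le1/2+(k+1)p$. This gives the bound with $r'$ in the denominator.

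For the bound with $n-r$, pass to the game $X\mapsto|X|+v(S\setminus X)-v(S)$. This involution preserves our class of games, replaces $K$ by $n-K$, and maps an $\varepsilon$-core vector $x$ to $1_S-x$. □

*Corollary 11:* Fix $0<\varepsilon<1/8$ and consider convex games with marginal contributions in $[0,1]$. There is a set $K$ of $O(\sqrt{n/\log n})$ sizes from which a randomized algorithm finds an $\varepsilon$-core vector of the unrestricted game with polynomially many queries. Every $K$ with this property has $\Omega(\sqrt{n/\log n})$ members, with a constant depending on the polynomial.

*Proof:* Take $\lambda=\ln(4n/\varepsilon)$. The hypothesis of Theorem 10a) can be met with $O(\lambda)$ sizes at the two ends and $O(1+\sqrt{2^j/\lambda})$ sizes in each range $2^j\le m(t)\le2^{j+1}$. These numbers sum to $O(\sqrt{n/\log n})$.

Conversely, $K$ has a gap of length at least $n/|K|$. By Theorem 10b), a polynomial query bound forces $n/|K|^2=O(\log n)$. □
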